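# HORIZON-INDEPENDENT STABILITY OF RANDOMLY PERTURBED MULTISTAGE STOCHASTIC PROGRAMS WITH INDEFINITE QUADRATIC RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In undiscounted multistage stochastic programs with indefinite quadratic recourse, a small error in the distributions can have a large effect on the first-stage decision when the horizon is long. We show that this instability is removed by arbitrarily small random state costs from a sufficiently rich family, drawn independently for each stage before the program is solved. We assume stagewise independent data with bounded third moments, a compact state set, and nonempty bounded recourse sets for all pairs of consecutive states. No convexity or ergodicity is assumed.

With $k$ states, the bound on the expected influence of a stage on the first-stage objective, modulo constants, halves every $O(1+kK^2/\sigma^2)$ stages. Here $\sigma$ is the size of the perturbation and $K$ bounds the oscillation of the cost-to-go functions. This order is optimal. It yields Lipschitz stability in expectation, in the Fortet-Mourier metric, with a constant independent of the horizon. Such stability also holds for continuous states subject to additive noise with a smooth density. Without any density, almost every perturbed program is Hölder stable uniformly in the horizon. Finally, for bounded data, the sample average approximation of the first-stage objective, modulo constants, converges exponentially with constants independent of the horizon.

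## 1. Introduction

Multistage stochastic programs describe decisions that are revised as information arrives. Usually only the first decision is implemented, and the remaining stages serve to evaluate its consequences. The distributions at these stages have to be estimated and discretized. It is therefore important to know whether the resulting errors accumulate over a long horizon.

For two stages, stability is well described by probability metrics [19]. Chen and Han [5] proved Lipschitz stability of the optimal value in the third-order Fortet-Mourier metric for quadratic recourse with an arbitrary random symmetric Hessian. They also proved exponential convergence of the sample average approximation (SAA), and proposed integer variables and multiple stages as further problems. Multistage stability has been studied, for example, in [9, 18, 22]. In such general estimates, the errors of all stages add up or are amplified.

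The horizon-independent estimates known to us rest on additional structure. This may be discounting [4], an ergodicity condition on the controlled process [2, 11], or strong convexity or a uniform second-order sufficient condition [17, 20]. Indefinite quadratic programs need have none of these properties. They can have two operating regimes with the same cost per stage, separated by a switching cost. An error of size $\varepsilon$ at every stage then selects the regime once the horizon is of order $1/\varepsilon$.

We prove that this behavior is exceptional in the sense of smoothed analysis [21]. Let $X\subset[0,1]^n$ be a nonempty compact set of states. It may be a polytope, or a finite set describing integer variables after scaling. The cost of passing from state $x$ to state $y$ is the recourse function of [5]:

$$
\Phi(x,y,\xi)=\min_{z\in\mathbb R^m}\Big\{\tfrac12z^TH(\xi)z+u(\xi)^Tz:\ Wz\le h(\xi)-T_1(\xi)x-T_2(\xi)y\Big\}. \tag{1}
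$$

Here $H,u,h,T_1,T_2$ are affine in $\xi$, which ranges over a closed subset $\Xi$ of a finite-dimensional normed space. The matrix $H(\xi)$ is only required to be symmetric. Since $z$ may contain copies of $x$ and $y$, arbitrary quadratic terms in the states are included.

Let $\xi_1,\xi_2,\dots$ be independent with distributions $P=(P_1,P_2,\dots)$. The program with horizon $\tau$ is

$$
\min_{x\in X}\ \tfrac12x^TGx+c^Tx+\varphi_0(x)+V_0^P(x), \tag{2}
$$

where $V_\tau^P=0$ and

$$
V_{t-1}^P(x)=\int_\Xi\min_{y\in X}\big\{\Phi(x,y,\xi)+\varphi_t(y)+V_t^P(y)\big\}\,P_t(d\xi),\qquad 1\le t\le\tau. \tag{3}
$$

The functions $\varphi_t$ are independent random perturbations of size $\sigma$. They are drawn once and then belong to the known data of the program. The symbols $\mathbb E$ and $\mathbb P$ refer to this draw.

Additive constants do not affect decisions. With $\operatorname{osc}v=\max v-\min v$, we therefore measure the effect of replacing $P$ by $Q$ through

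$$
e_\tau(P,Q)=\operatorname{osc}(V_0^P-V_0^Q).
$$

Suppose that $X$ has $k$ points and each receives an independent perturbation. Under the assumptions of section 2, our main result is

$$
\mathbb E\,e_\tau(P,Q)\le2L_0\sum_{t=1}^{\tau}2^{-\lfloor(t-1)/\ell_*\rfloor}\zeta_3(P_t,Q_t),\qquad \ell_*=1+\lceil256\,kK^2/\sigma^2\rceil .
$$

Here $L_0$ is the two-stage stability constant and $K$ bounds the oscillation of the cost-to-go functions. The length $\ell_*$ is optimal up to an absolute factor. For continuous states we obtain an estimate of the same form under a density assumption, and a Hölder estimate without one.

The closest earlier results lie outside stochastic programming.

- The scale $K^2/\sigma^2$ is predicted by the argument of Imry and Ma [12], which Aizenman and Wehr [1] made rigorous for spin systems. For general systems, its quantitative form controls spatial averages of the perturbed observables [6].
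- Loss of memory is known for products of random max-plus matrices under a generic condition [15, 16], and for randomly forced Hamilton-Jacobi equations [7, 13]. These works treat stationary disorder and deterministic control.

Our estimate allows arbitrary time-dependent data and nonanticipative stochastic control, and has the optimal polynomial rate. For comparison, one can force loss of memory by waiting for a single perturbation larger than $K$. That takes of order $\exp(cK^2/\sigma^2)$ stages for Gaussian perturbations, and never happens for small bounded ones.

The proof combines the bounded boundary effect used in [1] with integration by parts in an adapted direction, as in Bismut-type formulas [8]. The new step is the choice of direction and test function. We shift the perturbation by the difference of two cost-to-go functions. Concavity of the dynamic programming operator then makes one bounded functional decrease under the shift at every stage.

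Section 2 proves the continuity and contraction estimates. Section 3 gives the stability results and their sharpness. Section 4 treats SAA, and section 5 concludes.

## 2. Continuity of multistage stochastic programming with quadratic recourse

Let $\mathcal P_3(\Xi)$ denote the Borel probability measures on $\Xi$ with finite third moment. We make the following assumptions.

**(A1)** Problem (1) is feasible for all $(x,y,\xi)\in X\times X\times\Xi$.

**(A2)** $\{z:Wz\le0\}=\{0\}$.

**(A3)** $\sup_t\int_\Xi\|\xi\|^3P_t(d\xi)<\infty$.

**(A4)** For some $\sigma\in(0,1]$,

$$
\varphi_0(x)=\sigma\sum_{j=1}^n\gamma_{0j}x_j,\qquad \varphi_t=\sigma\sum_j\gamma_{tj}\psi_j\quad(t\ge1),
$$

where $\psi_j\in C(X)$ and $\sum_j\|\psi_j\|_\infty<\infty$. The $\gamma_{tj}$ are independent and integrable. They have a common density $p$ that is absolutely continuous on $\mathbb R$ and satisfies $\int_{\{p>0\}}(p')^2/p\le1$.

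**Remark 1.** Assumption (A1) says that any state can be reached from any other at a finite cost, and (A2) says that the recourse sets are bounded. In (A4) one may use the standard normal density, or the compactly supported density

$$
p(s)=\pi^{-1}\cos^2(s/2),\qquad |s|\le\pi. \tag{4}
$$

By the Cauchy-Schwarz inequality, (A4) implies $\|p\|_\infty\le\frac12\int|p'|\le\frac12$.

We consider three settings.

**(S1)** $X$ has $k$ points, and the $\psi_j$ are their indicator functions.

**(S2)** $X$ is arbitrary. For a fixed integer $r>n$, the $\psi_j$ are the functions $(1+|j|)^{-r}\cos(j^Tx)$ and $(1+|j|)^{-r}\sin(j^Tx)$, $j\in\mathbb Z^n\setminus\{0\}$.

**(S3)** (S2) holds, and $h(\xi_t)=h_t^0+T_1(\xi_t)\omega_t$. The random vector $\omega_t\in\mathbb R^n$ is independent of $(h_t^0,H(\xi_t),u(\xi_t),T_1(\xi_t),T_2(\xi_t))$. It has a density $q_t$, and $\sup_t\|q_t\|_{W^{r,1}(\mathbb R^n)}<\infty$.

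Neither (S1) nor (S2) restricts the distributions $P_t$ beyond (A3).

The Fortet-Mourier metric is $\zeta_3(\mu,\nu)=\sup_g|\int g\,d\mu-\int g\,d\nu|$, where $g$ ranges over the functions satisfying

$$
|g(\xi)-g(\xi')|\le\max\{1,\|\xi\|,\|\xi'\|\}^2\|\xi-\xi'\|.
$$

The next proposition contains the two-stage estimates of [5]. We include the short proof.

**Proposition 1.** *Under* (A1) *and* (A2), *there are constants $L_0,L>0$ such that*

$$
\begin{aligned}
|\Phi(x,y,\xi)-\Phi(x,y,\xi')|&\le L_0\max\{1,\|\xi\|,\|\xi'\|\}^2\|\xi-\xi'\|,\\
|\Phi(x,y,\xi)-\Phi(x',y',\xi)|&\le L\max\{1,\|\xi\|\}^3\big(|x-x'|+|y-y'|\big).
\end{aligned}
$$

*Proof.* By Hoffman's theorem [10], two nonempty sets $\{Wz\le b\}$ and $\{Wz\le b'\}$ have Hausdorff distance at most $C|b-b'|$. Put $\kappa=\max\{1,\|\xi\|,\|\xi'\|\}$. Taking $b'=0$ and using (A2), we see that all the feasible points involved satisfy $|z|\le C\kappa$.

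On this ball the objective has Lipschitz constant $C\kappa^2$. Replacing $\xi$ by $\xi'$ changes the objective by at most $C\kappa^2\|\xi-\xi'\|$, and the right-hand side by at most $C\|\xi-\xi'\|$. Changing the states changes the right-hand side by at most $C\kappa(|x-x'|+|y-y'|)$. Both estimates follow. □

We call $B:C(X)\to C(X)$ a *Bellman operator* if it is monotone, pointwise concave, and satisfies $B(v+a)=Bv+a$ for constants $a$. Compositions of Bellman operators are Bellman operators. Monotonicity and the rule for constants give

$$
\min(v-v')\le Bv-Bv'\le\max(v-v'). \tag{5}
$$

In particular, $B$ does not increase the oscillation of a difference.

For $\mu\in\mathcal P_3(\Xi)$ define

$$
B_\mu v(x)=\int_\Xi\min_{y\in X}\{\Phi(x,y,\xi)+v(y)\}\,\mu(d\xi),\qquad B_t=B_{P_t}.
$$

This is a Bellman operator, since a minimum of affine functions of $v$ is concave in $v$. Both estimates of Proposition 1 are preserved by minimization over $y$. Hence

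$$
\operatorname{osc}(B_\mu v-B_\nu v)\le2L_0\,\zeta_3(\mu,\nu)\qquad\text{for all }v\in C(X). \tag{6}
$$

By (A3), all functions $B_tv$ also have a common Lipschitz constant $L_1$. We fix any $K>0$ such that

$$
\operatorname{osc}B_tv\le K\qquad\text{for all }t\text{ and }v. \tag{7}
$$

For example, $K=L_1\sqrt n$ is admissible.

Estimates (5) and (6) give $e_\tau(P,Q)\le2L_0\sum_{t\le\tau}\zeta_3(P_t,Q_t)$. To remove the dependence on $\tau$, we need strict contraction. For $R>0$ put

$$
d_R(v)=\inf\Big\{\operatorname{osc}\Big(v-\sum_ja_j\psi_j\Big):\ a\text{ finitely supported},\ \sum_ja_j^2\le R^2\Big\}.
$$

The following inequality is the basis of the paper.

**Theorem 1.** *Assume* (A4). *Let $B_1,\dots,B_\ell$ be arbitrary deterministic Bellman operators. Let $V_\ell,V_\ell'\in C(X)$ be deterministic with $\operatorname{osc}(V_\ell-V_\ell')\le\delta$, and define*

$$
V_{t-1}=B_t(V_t+\varphi_t),\qquad V_{t-1}'=B_t(V_t'+\varphi_t),\qquad \Delta_t=V_t-V_t'.
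$$

*Suppose that $\mathbb E\operatorname{osc}V_0\le K$, $\mathbb E\operatorname{osc}V_0'\le K$, and $d_R(\Delta_t)\le\eta$ almost surely for $1\le t\le\ell$. Then, for every $M\ge\frac12$,*

$$
\mathbb E\operatorname{osc}\Delta_0\le\frac{2K}{M}+2M\eta+\frac{M\delta R}{\sigma\sqrt\ell}. \tag{8}
$$

*Proof.* *Step 1: the test function.* Define

$$
J(v,v')=\min_X\big[(M+\tfrac12)v-(M-\tfrac12)v'\big]-\min_X\big[(M+\tfrac12)v'-(M-\tfrac12)v\big].
$$

Since $M\ge\frac12$, $J$ is nondecreasing in $v$ and nonincreasing in $v'$. For constants $\alpha,\beta$,

$$
J(v+\alpha,v'+\beta)=J(v,v')+2M(\alpha-\beta). \tag{9}
$$

Put $Y=J(V_0,V_0')$, $U=(V_0+V_0')/2$ and $\theta(s)=\min_X(U+s\Delta_0)$. Then

$$
J(V_0+s\Delta_0,V_0'+s\Delta_0)=\theta(s+M)-\theta(s-M). \tag{10}
$$

The function $\theta$ is concave, and its slopes lie in $[\min\Delta_0,\max\Delta_0]$. By (5), this interval is contained in the deterministic interval $[\min\Delta_\ell,\max\Delta_\ell]$. Consequently there is a deterministic number $Y_*$ with

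$$
|Y-Y_*|\le M\delta. \tag{11}
$$

Concavity also gives the following bounds on the right derivative:

$$
\begin{aligned}
\theta_+'(M)&\le\frac{\theta(M)-\theta(0)}M\le\min\Delta_0+\frac{\operatorname{osc}U}M,\\
\theta_+'(-M)&\ge\frac{\theta(0)-\theta(-M)}M\ge\max\Delta_0-\frac{\operatorname{osc}U}M.
\end{aligned} \tag{12}
$$

*Step 2: shifting one perturbation.* Fix $\eta'>\eta$. Enumerate the finitely supported rational vectors of Euclidean norm at most $R$. Let $a_t$ be the first one for which $f_t=\sum_ja_{tj}\psi_j$ satisfies $\operatorname{osc}(f_t-\Delta_t)<\eta'$. Like $\Delta_t$, the vector $a_t$ is measurable with respect to the variables $\gamma_{ij}$ with $i>t$. Choose a constant $b$ with $\|f_t-\Delta_t-b\|_\infty\le\eta'/2$.

Put $v=V_t+\varphi_t$ and $v'=V_t'+\varphi_t$, so that $v-v'=\Delta_t$. With $\varphi_1,\dots,\varphi_{t-1}$ fixed, the remaining recursion is a Bellman operator $B$ with $Bv=V_0$ and $Bv'=V_0'$. For $0<s<1$ we have

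$$
v=\frac{(v+s\Delta_t)+sv'}{1+s},\qquad v'+s\Delta_t=(1-s)v'+sv.
$$

Concavity of $B$ therefore gives two inequalities in opposite directions:

$$
B(v+s\Delta_t)\le V_0+s\Delta_0,\qquad B(v'+s\Delta_t)\ge V_0'+s\Delta_0.
$$

By (5),

$$
\begin{aligned}
B(v+sf_t)&\le V_0+s\Delta_0+sb+s\eta'/2,\\
B(v'+sf_t)&\ge V_0'+s\Delta_0+sb-s\eta'/2.
\end{aligned}
$$

Let $Y(s)$ be the value of $Y$ when $\varphi_t$ is replaced by $\varphi_t+sf_t$. The monotonicity of $J$, together with (9) and (10), yields

$$
Y(s)\le\theta(s+M)-\theta(s-M)+2Ms\eta'.
$$

There is equality at $s=0$. By (12),

$$
\limsup_{s\downarrow0}\frac{Y(s)-Y}{s}\le-\Gamma,\qquad \Gamma:=\operatorname{osc}\Delta_0-\frac{2\operatorname{osc}U}{M}-2M\eta'. \tag{13}
$$

The random variable $\Gamma$ is the same for every $t$.

*Step 3: integration by parts.* Let $\rho=-p'/p$ on $\{p>0\}$. By (A4), $\mathbb E\rho(\gamma_{tj})=0$ and $\mathbb E\rho(\gamma_{tj})^2\le1$. Put

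$$
Z_t=\sum_ja_{tj}\,\rho(\gamma_{tj}).
$$

Condition on the variables of all stages other than $t$. This fixes $a_t$. Condition also on those $\gamma_{tj}$ for which $a_{tj}=0$. By (5) and (11), $Y$ is a bounded Lipschitz function of the finitely many remaining variables, so it is differentiable almost everywhere.

The shift in Step 2 replaces $\gamma_{tj}$ by $\gamma_{tj}+sa_{tj}/\sigma$. Thus (13) says that $\sum_ja_{tj}\,\partial Y/\partial\gamma_{tj}\le-\sigma\Gamma$ almost everywhere. Integrating by parts in each remaining variable and removing the conditioning, we get

$$
\mathbb E[(Y-Y_*)Z_t]\le-\sigma\,\mathbb E\Gamma. \tag{14}
$$

The variable $Z_t$ depends only on the stages $i\ge t$, and has conditional mean zero given the stages $i>t$. Hence $Z_1,\dots,Z_\ell$ are orthogonal. Moreover, $\mathbb EZ_t^2\le R^2$. Summing (14) and using (11), we obtain

$$
\ell\sigma\,\mathbb E\Gamma\le M\delta\,\Big(\mathbb E\Big(\sum_tZ_t\Big)^2\Big)^{1/2}\le M\delta R\sqrt\ell .
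$$

Since $\mathbb E\operatorname{osc}U\le K$, letting $\eta'\downarrow\eta$ proves (8). □

Next we verify the approximation hypothesis in our three settings.

**Lemma 1.** *Assume* (A1)-(A3).

(i) *Under* (S1) *or* (S3), *there is $\Lambda>0$ such that $d_{\Lambda\delta}(B_tv-B_tv')=0$ whenever $\delta>0$ and $\operatorname{osc}(v-v')\le\delta$. Under* (S1) *one can take $\Lambda=\sqrt k/2$. Under* (S3), *$\Lambda$ depends only on $n$, $r$ and $\sup_t\|q_t\|_{W^{r,1}}$.*

(ii) *Under* (S2), *there is $C=C(n,r,L_1)$ such that $d_{Cs^{1-r}}(v)\le Cs$ for every $2L_1$-Lipschitz function $v$ and every $s\in(0,1]$.*

*Proof.* Under (S1), subtract from $B_tv-B_tv'$ the midpoint of its range. By (5), the resulting vector has Euclidean norm at most $\sqrt k\,\delta/2$.

For the other cases we use one observation. Suppose that a continuous function $g$ and its weak derivatives up to order $r$ are bounded by $A$ on $(-\pi,\pi)^n$. Multiply $g$ by a fixed smooth cutoff that equals one on $[0,1]^n$ and has compact support in $(-\pi,\pi)^n$. By Parseval's identity, the product equals a constant plus $\sum_ja_j\psi_j$ with $\|a\|_2\le C(n,r)A$. The series converges uniformly, so $d_{C(n,r)A}(g|_X)=0$.

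Under (S3), we may assume $0\le v-v'\le\delta$. For $b\in\mathbb R^n$, use the right-hand side $h_t^0+T_1b-T_2y$ in (1), and take the difference of the two minima over $y$ corresponding to $v$ and $v'$. Set this difference to zero if the system is infeasible for some $y\in X$. Let $g(b)$ be its mean over $(h_t^0,H,u,T_1,T_2)$. Then $0\le g\le\delta$, and by (A1) and independence,

$$
(B_tv-B_tv')(x)=\int_{\mathbb R^n}g(b)\,q_t(b+x)\,db,\qquad x\in X.
$$

The integral is defined for all $x\in\mathbb R^n$, and its derivatives up to order $r$ are bounded by $\delta\|q_t\|_{W^{r,1}}$. The observation proves (i).

For (ii), subtract a constant so that $v$ vanishes somewhere on $X$. Extend $v$ to $\mathbb R^n$ with the same Lipschitz constant and mollify at scale $s$. The uniform error is at most $Cs$. On $(-\pi,\pi)^n$, the mollified function and its derivatives up to order $r$ are bounded by $Cs^{1-r}$. The observation applies again. □

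Let $\Pi_t$ be the random operator that sends a cost-to-go function at stage $t$ to the resulting function at stage $0$:

$$
\Pi_0w=w,\qquad \Pi_tw=\Pi_{t-1}B_t(w+\varphi_t).
$$

It depends only on $\varphi_1,\dots,\varphi_t$, and not on the horizon.

**Theorem 2.** *Assume* (A1)-(A4), *and either* (S1) *or* (S3). *Put $\ell_*=1+\lceil(32\Lambda K/\sigma)^2\rceil$. Then, for all $w,w'\in C(X)$ and $t\ge0$,*

$$
\mathbb E\operatorname{osc}(\Pi_tw-\Pi_tw')\le2^{-\lfloor t/\ell_*\rfloor}\operatorname{osc}(w-w'). \tag{15}
$$

*Under* (S1), *$\ell_*=1+\lceil256\,kK^2/\sigma^2\rceil$.*

*Proof.* Consider any block of $\ell_*$ consecutive stages, with two deterministic inputs whose difference has oscillation $\delta$. We claim that the difference of the outputs has expected oscillation at most $\delta/2$. This follows from (5) if $\delta=0$, and from (7) if $\delta\ge4K$.

Let $0<\delta<4K$. Apply the first operator of the backward recursion and condition on its perturbation. By (5) and Lemma 1(i), Theorem 1 applies to the remaining $\ell_*-1$ stages with $R=\Lambda\delta$ and $\eta=0$. For $M=8K/\delta$, the bound (8) becomes

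$$
\frac\delta4+\frac{8K\Lambda\delta}{\sigma\sqrt{\ell_*-1}}\le\frac\delta2.
$$

The inputs of each block are independent of the perturbations within it. We can therefore apply the claim conditionally to successive blocks. By (5), the leftover stages do not increase the oscillation. □

**Remark 2.** Under (S1), the proof uses only that the $B_t$ are Bellman operators satisfying (7). Thus (15) holds for every finite-state nonhomogeneous Markov decision process with this bound, whatever its actions and transition probabilities.

Theorem 2 compares two prescribed futures. To compare all futures at once, define

$$
D_t=\sup_{w,w'\in C(X)}\operatorname{osc}(\Pi_tw-\Pi_tw'),\qquad t\ge1.
$$

This is measurable because $C(X)$ is separable, and $D_t\le2K$.

**Theorem 3.** *Assume* (A1)-(A4). *For almost every perturbation there is a finite $C_\varphi$ such that, for all $t\ge1$,*

(i) *$D_t\le C_\varphi\,2^{-t/(2(k+1)\ell_*)}$ under* (S1);

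(ii) *$D_t\le C_\varphi\,t^{-1/(4r+n)}$ under* (S2).

*Proof.* Let $\mathcal N$ be a finite $\varepsilon$-net, in the seminorm $\operatorname{osc}$, for the range of $B_{t+1}$. By (5),

$$
\mathbb P\{D_{t+1}>4\varepsilon\}\le\sum_{w\in\mathcal N}\mathbb P\{\operatorname{osc}(\Pi_tw-\Pi_t0)>\varepsilon\}. \tag{16}
$$

(i) Take for $\mathcal N$ the functions with values in $\varepsilon\mathbb Z\cap[0,K]$. By Theorem 2 and Markov's inequality, (16) is at most

$$
(1+K/\varepsilon)^{k+1}\,2^{-\lfloor t/\ell_*\rfloor}.
$$

For $\varepsilon=K2^{-t/(2(k+1)\ell_*)}$ this is summable in $t$. The Borel-Cantelli lemma proves (i).

(ii) In this part, constants depend only on $n,r,L_1,K$, and $0<\varepsilon\le1$. Start a block of $\ell$ stages from two $L_1$-Lipschitz functions. Every difference in the block is $2L_1$-Lipschitz. Theorem 1 and Lemma 1(ii), with $M=\max\{\frac12,16K/\varepsilon\}$, bound the expected oscillation of the output difference by

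$$
\frac\varepsilon8+\frac{Cs}{\varepsilon}+\frac{Cs^{1-r}}{\varepsilon\sigma\sqrt\ell}.
$$

Take $s=c\varepsilon^2$ with $c$ small, and then $\ell=\ell(\varepsilon)=\lceil C_1\sigma^{-2}\varepsilon^{-4r}\rceil$ with $C_1\ge1$ large. The bound is then at most $\varepsilon/2$.

Thus, conditionally on its inputs, each block brings the oscillation down to at most $\varepsilon$ with probability at least $\frac12$. Once this has happened, (5) keeps it there. Consequently, for $L_1$-Lipschitz $w$,

$$
\mathbb P\{\operatorname{osc}(\Pi_tw-\Pi_t0)>\varepsilon\}\le2^{-\lfloor t/\ell(\varepsilon)\rfloor}.
$$

Modulo constants, the $L_1$-Lipschitz functions on the unit cube have an $\varepsilon$-net consisting of at most $\exp(C_2\varepsilon^{-n})$ such functions [14]. By extension and restriction, the same holds on $X$. Hence (16) is at most $\exp(C_2\varepsilon^{-n})\,2^{-\lfloor t/\ell(\varepsilon)\rfloor}$.

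Put $\varepsilon_t=A(\sigma^2t)^{-1/(4r+n)}$. For large $t$ we have $\varepsilon_t\le1$ and $t/\ell(\varepsilon_t)\ge A^{4r+n}\varepsilon_t^{-n}/(2C_1)$. If $A$ is large enough, it follows that

$$
\mathbb P\{D_{t+1}>4\varepsilon_t\}\le2\exp(-\varepsilon_t^{-n}).
$$

This is summable, which proves (ii). □

## 3. Stability

Let $Q=(Q_1,Q_2,\dots)$ be any sequence in $\mathcal P_3(\Xi)$. No density is required of $Q$, even under (S3). Put $\zeta(P,Q)=\sup_t\zeta_3(P_t,Q_t)$. Write $S_\tau(P)$ for the optimal solution set of (2), and $S_\tau^\varepsilon(P)$ for its set of $\varepsilon$-optimal solutions. Both are nonempty by compactness and continuity.

**Theorem 4.** *Assume* (A1)-(A4).

(i) *Under* (S1) *or* (S3), *for every deterministic $Q$ and every horizon $\tau$,*

$$
\mathbb E\,e_\tau(P,Q)\le2L_0\sum_{t=1}^\tau2^{-\lfloor(t-1)/\ell_*\rfloor}\zeta_3(P_t,Q_t)\le4L_0\ell_*\,\zeta(P,Q). \tag{17}
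$$

(ii) *For almost every perturbation there is a finite $C_\varphi'$ such that, simultaneously for all $\zeta\in(0,1]$ and all $Q$ with $\zeta(P,Q)\le\zeta$,*

$$
\sup_\tau e_\tau(P,Q)\le
\begin{cases}
C_\varphi'\,\zeta\log(2/\zeta)&\text{under (S1)},\\
C_\varphi'\,\zeta^{1/(4r+n+1)}&\text{under (S2)}.
\end{cases}
$$

(iii) *Fix $\varphi_1,\varphi_2,\dots$, a horizon $\tau$ and $\varepsilon\ge0$. Then $S_\tau(Q)\subset S_\tau^\varepsilon(P)$ whenever $e_\tau(P,Q)\le\varepsilon$, and*

$$
\mathbb E_0\operatorname{diam}S_\tau^\varepsilon(P)\le2n\sqrt{\varepsilon/\sigma},
$$

*where $\mathbb E_0$ averages over $\varphi_0$ only. In particular, in the setting of* (i),

$$
\mathbb E\operatorname{diam}\big(S_\tau(P)\cup S_\tau(Q)\big)\le4n\sqrt{L_0\ell_*\,\zeta(P,Q)/\sigma}\qquad\text{for every }\tau .
$$

*Proof.* (i) Since $V_\tau^Q=0$, we have the telescoping identity

$$
V_0^P-V_0^Q=\sum_{t=1}^\tau\Big[\Pi_{t-1}B_{P_t}(V_t^Q+\varphi_t)-\Pi_{t-1}B_{Q_t}(V_t^Q+\varphi_t)\Big].
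$$

The two arguments of $\Pi_{t-1}$ depend only on $\varphi_t,\dots,\varphi_\tau$, so they are independent of $\Pi_{t-1}$. By (6), their difference has oscillation at most $2L_0\zeta_3(P_t,Q_t)$. Applying (15) conditionally to each term proves (17).

(ii) Let $1\le t\le\tau$. By (5) and (6), $\operatorname{osc}(\Pi_tV_t^Q-V_0^Q)\le2L_0t\zeta$. Since $V_0^P=\Pi_tV_t^P$, this gives

$$
e_\tau(P,Q)\le2L_0t\zeta+D_t. \tag{18}
$$

If $t>\tau$, then (18) follows from $e_\tau(P,Q)\le2L_0\tau\zeta$. Now use Theorem 3. Under (S1), take $t=\lceil2(k+1)\ell_*\log_2(2/\zeta)\rceil$. Under (S2), take $t=\lceil\zeta^{-(4r+n)/(4r+n+1)}\rceil$.

(iii) The two first-stage objectives differ by a function of oscillation at most $\varepsilon$, which proves the inclusion. For the diameter we use a continuous form of the isolation argument of smoothed analysis; compare [3].

Fix $j$ and all $\gamma_{0i}$ with $i\ne j$. Let $g(s)$ be the optimal value of (2) as a function of $s=\sigma\gamma_{0j}$. It is concave, with slopes in $[0,1]$. If $x$ is $\varepsilon$-optimal at $s$, then $g(s\pm a)\le g(s)+\varepsilon\pm ax_j$ for every $a>0$. The possible values of $x_j$ therefore lie in an interval of length

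$$
\frac{2\varepsilon+2g(s)-g(s+a)-g(s-a)}{a}.
$$

The function $2g(s)-g(s+a)-g(s-a)$ is nonnegative. Its integral over $\mathbb R$ is $a^2(g'(-\infty)-g'(+\infty))\le a^2$. The density of $s$ is at most $1/(2\sigma)$, so the expected length is at most $2\varepsilon/a+a/(2\sigma)$. The infimum over $a$ is $2\sqrt{\varepsilon/\sigma}$, and summing over $j$ bounds the diameter.

Finally, $e_\tau(P,Q)$ does not depend on $\varphi_0$. Taking $\varepsilon=e_\tau(P,Q)$ and using Jensen's inequality and (17) gives the last assertion. □

Theorem 2 also controls rolling-horizon policies. The policy with lookahead $t$ replaces $V_s^P$, at each stage $s$, by the function $\widetilde V_s$ computed from (3) with horizon $\min\{s+t,\tau\}$. For strongly convex models, exponential bounds on the loss of such policies are proved in [20].

**Corollary 1.** *Under the assumptions of Theorem 2, the excess cost of this policy over the optimal value of* (2), *averaged over the perturbation, is at most $\tau K2^{-\lfloor t/\ell_*\rfloor}$.*

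*Proof.* The decision at stage $s$ is $\operatorname{osc}(\widetilde V_s-V_s^P)$-optimal in the minimization that uses the true function $V_s^P$. Summing the identities (3) along the policy bounds its excess cost by $\sum_s\operatorname{osc}(\widetilde V_s-V_s^P)$.

The terms with $s+t\ge\tau$ vanish. For each of the at most $\tau$ other terms, apply Theorem 2 conditionally to the stages $s+1,\dots,s+t$ with inputs $0$ and $V_{s+t}^P$, and use (7). □

We now show that (17) is sharp, and that the perturbation can neither be omitted nor restricted to quadratic functions of the state.

**Theorem 5.** (i) *Let $k\ge2$ be even, $K=1/3$ and $0<\sigma\le K/(8\pi)$, and use the density* (4). *There is a program satisfying* (A1)-(A4), (S1) *and* (7), *with $L_0=1$, that has the following property. For every $1\le\tau\le kK^2/(64\sigma^2)$ and $0<\varepsilon\le K/(4\tau)$, there is a deterministic $Q$ with*

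$$
\zeta(P,Q)\le\varepsilon,\qquad \mathbb E\,e_\tau(P,Q)\ge\tau\varepsilon/2 .
$$

*Hence the order $kK^2/\sigma^2$ in* (15) *and* (17) *cannot be improved.*

(ii) *There is a program with $X=\{0,1\}^3$, satisfying* (A1)-(A3), *that has the following property. Let $\varphi_0=0$, and let $\varphi_1,\varphi_2,\dots$ be any polynomials of degree at most two with oscillation at most $1/12$ on $X$, for example zero. For every $\tau$ there is $Q$ with*

$$
\zeta(P,Q)\le\frac1{4\tau},\qquad e_\tau(P,Q)=\frac14,\qquad S_\tau(P)\cap S_\tau(Q)=\emptyset .
$$

*Proof.* Let $X=\{x^1,\dots,x^k\}\subset\{0,1\}^n$, let $K=1/3$, and give $\Xi=[0,1]^{k\times k}$ the maximum norm. In (1), let $z=(\lambda,\lambda')$ consist of two probability vectors subject to $\sum_i\lambda_ix^i=x$ and $\sum_j\lambda_j'x^j=y$. Use the objective $\lambda^T\xi\lambda'$. Since the $x^i$ are extreme points of the cube, $\Phi(x^i,x^j,\xi)=\xi_{ij}$. Thus (A1)-(A3) hold, with $L_0=1$.

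Split the indices into two groups $I_1,I_2$ of equal size. Under $P_t$, choose $j_1\in I_1$ and $j_2\in I_2$ uniformly and independently, and put

$$
\xi_{ij}=K\,\mathbf 1\{i,j\text{ lie in different groups}\}+K\,\mathbf 1\{j\notin\{j_1,j_2\}\}.
$$

Two entries of the same column differ by at most $K$, so (7) holds. Under $Q_t$, add $\varepsilon\le K$ to the columns in $I_1$. Then $\zeta(P,Q)\le\varepsilon$.

In both parts, $\operatorname{osc}\varphi_t\le K/4$ for $t\ge1$. The cost-to-go functions are constant on each group, so the minimum in (3) is attained at $x^{j_1}$ or $x^{j_2}$. Let $d_t^Q$ be the value of $V_t^Q$ on $I_1$ minus its value on $I_2$. Let $[\,\cdot\,]_K$ denote projection onto $[-K,K]$. The identity $\min\{a,b+K\}-\min\{a+K,b\}=[a-b]_K$ gives

$$
d_{t-1}^Q=\frac4{k^2}\sum_{j_1\in I_1,\ j_2\in I_2}\big[d_t^Q+\varepsilon+\varphi_t(x^{j_1})-\varphi_t(x^{j_2})\big]_K .
$$

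Let $m_t$ be the mean of $\varphi_t$ on $I_1$ minus its mean on $I_2$. It follows that

$$
d_{t-1}^Q=d_t^Q+\varepsilon+m_t\qquad\text{whenever }|d_t^Q+\varepsilon|\le3K/4. \tag{19}
$$

The same holds for $d^P$ with $\varepsilon=0$.

(i) The density (4) has mean zero and variance $\pi^2/3-2<2$. So the $m_t$ are independent and centered, with variance at most $8\sigma^2/k$. By Kolmogorov's maximal inequality, all sums $m_t+\dots+m_\tau$ lie in $[-K/2,K/2]$ with probability at least

$$
1-\frac{32\tau\sigma^2}{kK^2}\ge\frac12 .
$$

On this event, (19) applies at every stage to both $P$ and $Q$. Hence $d_0^Q-d_0^P=\tau\varepsilon$.

(ii) Let $I_1$ and $I_2$ be the points of even and odd parity. Every polynomial of degree at most two has the same mean on the two groups, so $m_t=0$. For $\varepsilon=1/(4\tau)$, (19) gives $d_0^P=0$ and $d_0^Q=1/4$. With first-stage cost $(x_1+x_2+x_3)/12$, the set $S_\tau(P)$ consists of the origin, whereas $S_\tau(Q)$ consists of the three unit vectors. □

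## 4. Exponential convergence of SAA

For each stage $t$, draw $N$ independent observations from $P_t$, independently of the other stages and of the perturbation. Let $P_t^N$ be their empirical distribution, and put $P^N=(P_1^N,P_2^N,\dots)$. We write $\Pr$ for probability over these samples, with the perturbation fixed. The next theorem is a multistage counterpart of Theorem 7 in [5]. It shows that the number of samples needed per stage does not grow with the number of stages.

**Theorem 6.** *Assume* (A1)-(A4) *and either* (S1) *or* (S2), *and let $\Xi$ be bounded. For almost every perturbation and every $\varepsilon>0$, there are $C,\beta>0$, independent of $N$ and $\tau$, such that*

$$
\Pr\big\{e_\tau(P,P^N)\le\varepsilon\ \text{ and }\ S_\tau(P^N)\subset S_\tau^\varepsilon(P)\big\}\ge1-Ce^{-\beta N}.
$$

*More precisely, put $L_2=L\sup_{\xi\in\Xi}\max\{1,\|\xi\|\}^3$ and choose $t$ with $D_t\le\varepsilon/2$. Then one can take*

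$$
C=2t\Big(1+\frac{16\sqrt n\,L_2t}{\varepsilon}\Big)^n,\qquad \beta=\frac{\varepsilon^2}{128\,nL_2^2t^2}.
$$

*Proof.* Such a $t$ exists by Theorem 3. Put $t'=\min\{t,\tau\}$ and condition on the samples of the stages after $t'$. Define

$$
U_{t'}=V_{t'}^{P^N},\qquad U_{s-1}=B_s(U_s+\varphi_s)\quad(1\le s\le t').
$$

These functions do not depend on the remaining samples. If $t'=t$, then $\operatorname{osc}(U_0-V_0^P)\le D_t$. If $t'=\tau$, then $U_0=V_0^P$. In either case, (5) gives

$$
e_\tau(P,P^N)\le\frac\varepsilon2+\sum_{s=1}^{t'}\operatorname{osc}\big(B_{P_s^N}(U_s+\varphi_s)-B_s(U_s+\varphi_s)\big). \tag{20}
$$

Fix $s$ and $x_0\in X$. Let $g(x,\xi)=\min_y\{\Phi(x,y,\xi)+U_s(y)+\varphi_s(y)\}$. The function $g(x,\xi)-g(x_0,\xi)$ is $L_2$-Lipschitz in $x$ and bounded in absolute value by $L_2\sqrt n$. By Hoeffding's inequality, at any fixed $x$ its sample mean differs from its expectation by more than $\varepsilon/(8t)$ with probability at most $2e^{-\beta N}$.

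The set $X$ has a net of radius $\varepsilon/(16tL_2)$ with at most $(1+16\sqrt nL_2t/\varepsilon)^n$ points. If the deviation is at most $\varepsilon/(8t)$ on the net, then it is at most $\varepsilon/(4t)$ on all of $X$. The $s$-th term in (20) is then at most $\varepsilon/(2t)$.

A union bound over the net and the stages $s\le t'$ shows that $e_\tau(P,P^N)\le\varepsilon$ with probability at least $1-Ce^{-\beta N}$. The inclusion follows from Theorem 4(iii). □

## 5. Conclusions

Under assumptions (A1)-(A4), small random state costs make the first-stage problem of a multistage program with indefinite quadratic recourse stable uniformly in the horizon. For $k$ states, the worst-case length over which distribution errors accumulate has exact order $kK^2/\sigma^2$ when $\sigma$ is small relative to $K$. For continuous states, we obtain Lipschitz stability in expectation when the state noise has a smooth density, and almost sure Hölder stability without a density. For bounded data, the per-stage sample size of SAA is also independent of the horizon.

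We do not claim that the Hölder exponent in Theorem 4(ii), or the additional factor $k+1$ in Theorem 3(i), is optimal. The results concern decisions and differences of costs, since the error in the total optimal value can still grow linearly with the horizon. The proof needs perturbations that are independent across stages. A single perturbation repeated at every stage is not covered.
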